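\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[onehalfspacing]{setspace}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vrob}{\mathcal{V}^{\mathrm{rob}}}
\newcommand{\g}{\tilde{g}_{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}
\title[Thresholds for a Jump in Minimax Risk]{Exact Thresholds for a Jump in Minimax Squared Error at Kinks of Convex and Max-Min Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Song (2014b) considers a nondifferentiable transform $f(g(\beta))$ of a regular parameter $\beta\in\R^d$, and gives a formula for its local asymptotic minimax risk that is discontinuous in the true probability and unaffected by local robustification. That formula is not in general a lower bound for all estimators. This paper asks, for squared error loss and over all estimators, when a kink of $g$ makes the risk jump above the efficiency bounds at the neighboring regular points. Suppose that $\beta$ can be estimated efficiently and that $f$ has a nonzero one-sided derivative at the true value. For convex $g$, a jump occurs for some covariance matrix if and only if the subdifferential has dimension at least two. For max-min maps, under equal variances and a common nonnegative correlation, it occurs if and only if the local width of the map is at least three. In particular, the largest of $k$ normal means, observed independently with a common variance, can be estimated with the minimax risk of a single mean if and only if $k\leq2$. Finally, for convex $g$ and a uniformly asymptotically normal efficient estimator of $\beta$, local robustification can multiply the minimax risk by a factor of order $\sqrt d$, and by no more.

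\medskip
\noindent\textsc{Key words.} Local Asymptotic Minimax Risk; Nonregular Parameters; Largest Normal Mean; John's Theorem; Local Robustification
\end{abstract}

\maketitle

\section{Introduction}

For a smooth parameter, the theory of H\'ajek (1972) and Le Cam (1972) summarizes the difficulty of estimation in one number, the efficiency bound. Many parameters in use, such as the best of several treatment effects, are smooth at most probabilities but have kinks where several components tie. Regular estimators do not exist at a kink (Hirano and Porter (2012)). The minimax risk is still well defined there, and one may ask whether the kink is any harder than the regular points around it.

Song (2014a, 2014b) studies this setting for $\theta=f(g(\beta))$. Here $\beta\in\R^d$ is regular with efficient covariance matrix $\Sigma$, the map $g$ is translation-scale equivariant, and $f$ is piecewise smooth. For squared error loss, Theorem 1 of Song (2014b) states that no estimator has local asymptotic maximal risk below
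\begin{equation}
a_0^2\inf_{c\in\R}\sup_{r\in\R^d}\E\left[(\g(Z+r)-\g(r)+c)^2\right],\qquad Z\sim N(0,\Sigma).  \label{song}
\end{equation}
In this formula $\g$ is the directional derivative of $g$ at the true value $\beta_0$, and $a_0$ is the larger absolute one-sided derivative of $f$ at $g(\beta_0)$. From (\ref{song}), that paper concludes that the minimax risk is discontinuous in $\beta_0$, and that it does not change when the true probability is also allowed to vary in a shrinking neighborhood.

The quantity (\ref{song}) is the risk of a plug-in estimator with the best constant adjustment. It is not a lower bound for all estimators, as the familiar estimator of a Euclidean norm shows (Example 2 below). This observation is elementary, and no priority is claimed for it. It does mean that (\ref{song}) cannot tell us whether a jump at a kink of $g$ belongs to the problem or only to the plug-in method.

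The related literature does not appear to settle this. Fang (2014) optimizes within a class of plug-in estimators, and Ponomarev (2022) uses plug-in estimators with adjustments both inside and outside the map. Takatsu and Kuchibhotla (2024) extend the van Trees inequality to nondifferentiable functionals, but that inequality, applied to $\g$, never gives more than the largest neighboring efficiency bound. The bounds of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) show that kinks are costly as the dimension grows. At the other end, Blumenthal and Cohen (1968) showed that the larger of two normal observations is minimax for the larger mean, with the risk of a single mean. Blumenthal (1976) studied mean squared error for the largest of $k$ means. I know of no earlier result that locates the point at which a kink starts to cost something.

This paper locates it for two classes of maps, under squared error loss. Say that the risk \textit{jumps} at $\beta_0$ if it exceeds the upper limit of the efficiency bounds at nearby regular points. Suppose that $a_0>0$ and that an efficient estimator of $\beta$ exists. For convex $g$, there is a jump for some $\Sigma$ if and only if the subdifferential at $\beta_0$ has dimension at least two. For compositions of maxima and minima, with equal variances and a common nonnegative correlation, there is a jump if and only if a combinatorial width is at least three. Under this covariance structure, the maximum of three tied components has a jump, while their median has none. Below either threshold, the plug-in estimator is minimax without any adjustment.

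The main step is a lower bound that is effective already in two dimensions. An estimator that is nearly efficient along a whole ray leaving the kink cannot be much too small near the start of that ray. If the rays are balanced and spread over at least a plane, these requirements force the estimator to be too large at the kink itself. The argument combines the idea behind the differential inequality of Hodges and Lehmann (1951), in the integrated form of Brown (1971), with a constrained risk inequality in the spirit of Brown and Low (1996) and Cai and Low (2011). The new ingredient is to use, in place of a likelihood ratio, a ratio whose numerator is narrower than any density in the model.

The paper then turns to local robustification, assuming uniform asymptotic normality as in Song (2014b). Below the two thresholds, robustification leaves the minimax risk unchanged. For general convex $g$ it can multiply the risk by a factor of order $\sqrt d$, and this order is the largest possible.

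Section 2 sets out the model and the risk. Section 3 gives the lower bound and the two thresholds. Section 4 treats local robustification, and Section 5 concludes. Proofs are collected in the Appendix.

As for notation, $\one$ is the vector of ones, $e_j$ is the $j$-th coordinate vector, and $\bar x$ is the average of the entries of $x$. We write $\langle p,q\rangle_\Sigma=p'\Sigma q$ and $\|p\|_\Sigma^2=p'\Sigma p$. The $N(0,v)$ density is $\varphi_v$, with $\varphi=\varphi_1$, and $\Phi$ is the standard normal distribution function.

\section{Nondifferentiable Transforms and Their Minimax Risk}

\subsection{The Transforms}

The conditions on $f$ and $g$ are those of Song (2014b), with slightly less required of $f$.

\head{Assumption 1:} (i) The map $g:\R^d\to\R$ is Lipschitz and has one-sided directional derivatives everywhere. Moreover, $g(x+c\one)=g(x)+c$ and $g(tx)=tg(x)$ for all $x\in\R^d$, $c\in\R$ and $t\geq0$.

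\noindent(ii) The map $f:\R\to\R$ is Lipschitz and is continuously differentiable outside a finite set, and $f'$ has one-sided limits everywhere.
\bigskip

Let $\g(z)\equiv\lim_{t\downarrow0}t^{-1}\{g(\beta_0+tz)-g(\beta_0)\}$. This map is Lipschitz and inherits both equivariance properties. Let $f'_+$ and $f'_-$ be the one-sided derivatives of $f$ at $g(\beta_0)$, and put
\[
a_0\equiv\max\{|f'_+|,|f'_-|\},\qquad L^2\equiv\limsup_{x\to\beta_0}\|\nabla g(x)\|_\Sigma^2,
\]
where $x$ runs over the differentiability points of $g$. With $\Sigma$ held fixed, $a_0^2L^2$ is the upper limit of the efficiency bounds at regular points near $\beta_0$.

When $g$ is convex, let $D_0$ be its subdifferential at $\beta_0$. Then
\[
\g(z)=\max_{p\in D_0}p'z\quad\text{and}\quad L^2=\max_{p\in D_0}\|p\|_\Sigma^2
\]
(Rockafellar (1970), Theorems 23.4 and 25.6). Translation equivariance gives $p'\one=1$ for all $p\in D_0$.

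A \textit{max-min map} has the form $g(x)=\max_{S\in\mathcal S}\min_{j\in S}x_j$, for a nonempty family $\mathcal S$ of nonempty sets. Every composition of maxima and minima of coordinates can be written so. In this case $\g$ is again a max-min map, and $g(x)=g(\beta_0)+\g(x-\beta_0)$ near $\beta_0$. We can write
\begin{equation}
\g(z)=\max_{S\in\mathcal S_0}\min_{j\in S}z_j=\min_{T\in\mathcal T_0}\max_{j\in T}z_j,  \label{mm}
\end{equation}
where no member of $\mathcal S_0$ contains another, and $\mathcal T_0$ consists of the minimal sets that meet every member of $\mathcal S_0$. The \textit{width} of $g$ at $\beta_0$ is the largest cardinality of a set in $\mathcal S_0\cup\mathcal T_0$. It is the certificate complexity of the restriction of $\g$ to $\{0,1\}^d$ (see Buhrman and de Wolf (2002)).

\head{Examples 1:} (a) If $g(x)=\max_jx_j$ and $k$ entries of $\beta_0$ tie for the maximum, then the width is $k$ and $\dim D_0=k-1$.

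\noindent(b) At $\beta_0=0$, the $j$-th largest of $d$ entries has width $\max\{j,d-j+1\}$. Thus the median of three has width two, and the median of five has width three.

\noindent(c) The maps $\max\{\min\{x_1,x_2\},x_3\}$ and $\max\{\min\{x_1,x_2\},\min\{x_3,x_4\}\}$ have width at most two everywhere.

\subsection{Regularity of $\beta$}

We observe $n$ i.i.d.\ draws from a member of a model $\mathcal P$. At the true probability $P_0$, the tangent set $H$ is a separable linear subspace of $L_2(P_0)$. For each $h\in H$ fix a path in $\mathcal P$ that is differentiable in quadratic mean with score $h$, taking the constant path for $h=0$. Let $P_{n,h}$ be the law of the sample, and $\beta_n(h)$ the value of $\beta$, at time $n^{-1/2}$ on this path.

We assume that $\sqrt n(\beta_n(h)-\beta_0)\to\dot\beta(h)$ for a continuous linear map $\dot\beta$. Its entries have representers $\dot\beta_1^*,\dots,\dot\beta_d^*$ in the closure $\bar H$, and their Gram matrix $\Sigma$ is assumed invertible. Upper bounds require an efficient estimator $\tilde\beta$.

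\head{Assumption 2:} For every sequence $h_n\in H$ such that $\sqrt n(\beta_n(h_n)-\beta_0)$ is bounded, $\sqrt n(\tilde\beta-\beta_n(h_n))$ converges in distribution to $Z\sim N(0,\Sigma)$ under $P_{n,h_n}$.
\bigskip

This follows from Assumption 3(ii) of Song (2014b). Every positive definite $\Sigma$ arises in the \textit{normal model} $\{N(\beta,\Sigma):\beta\in\R^d\}$, where the sample mean satisfies Assumption 2.

\subsection{The Minimax Risk}

Let $\tau_M(x)\equiv\min\{x^2,M\}$, $\theta_n(h)\equiv f(g(\beta_n(h)))$ and $H_{n,b}\equiv\{h\in H:\|\beta_n(h)-\beta_0\|\leq b/\sqrt n\}$. The \textit{local asymptotic minimax risk} is
\[
\cV\equiv\inf_{\hat\theta}\ \sup_{b,M<\infty}\ \liminf_{n\to\infty}\ \sup_{h\in H_{n,b}}\E_h\left[\tau_M\big(\sqrt n\{\hat\theta-\theta_n(h)\}\big)\right],
\]
where the infimum is over all sequences of estimators. Lower bounds on $\cV$ apply also to the untruncated loss, and all upper bounds below hold with $\limsup$ in place of $\liminf$. The risk \textit{jumps} at $\beta_0$ if $\cV>a_0^2L^2$.

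For $\psi:\R^d\to\R$, define the Gaussian minimax risk
\[
V(\psi)\equiv\inf_\delta\sup_{r\in\R^d}\E\left[(\delta(Z+r)-\psi(r))^2\right],
\]
where the infimum is over measurable maps. The next lemma is a standard reduction, proved in the Appendix for completeness.

\head{Lemma 1:} \textit{Under Assumption 1, $\cV\geq a_0^2V(\g)$. If $g$ is convex, or if $g$ is a max-min map and $\Sigma$ has a constant diagonal, then $V(\g)\geq L^2$.}
\bigskip

The following example explains why (\ref{song}) cannot be used as a lower bound. The estimator in it is classical; see, for example, Collier, Comminges and Tsybakov (2017).

\head{Example 2:} Take the normal model with $\Sigma=I_d$, $\beta_0=0$ and $f(x)=x$. Let $g(x)=\bar x+\|y(x)\|$, where $y(x)\in\R^m$ lists the coordinates of $x$ along $m$ orthonormal vectors orthogonal to $\one$.

For $Y\sim N(\mu,I_m)$, the variable $A=\|Y\|^2-m-\|\mu\|^2$ has $\E A^2=2m+4\|\mu\|^2$, and
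\[
\left((\|Y\|^2-m)_+^{1/2}-\|\mu\|\right)^2\leq\min\{|A|,A^2/\|\mu\|^2\}.
\]
Use the first bound when $\|\mu\|^2\leq\sqrt{2m}$ and the second otherwise. In both cases the expectation is at most $\sqrt{2m}+4$. Hence $\hat\theta=\one'\tilde\beta/d+(\|y(\tilde\beta)\|^2-m/n)_+^{1/2}$ satisfies
\begin{equation}
n\E_\beta[(\hat\theta-g(\beta))^2]\leq\sqrt{2m}+5\quad\text{for all }\beta\text{ and }n.  \label{norm}
\end{equation}
On the other hand, the bias of $\|Y\|$ is at least $\sqrt{m-1}$ at $\mu=0$ and tends to zero as $\|\mu\|\to\infty$. So (\ref{song}) is at least $(m-1)/4$, which exceeds the bound in (\ref{norm}) for $m\geq100$. $\blacksquare$

\section{Thresholds for a Jump in the Minimax Risk}

\subsection{A Lower Bound}

Say that $\psi:\R^d\to\R$ has a \textit{star} $(\bc,\ell,\nu)$ if $\bc\in\R^d$, $\ell>0$, and $\nu$ is a probability measure with mean zero on $\{u:\|u\|_\Sigma=1,\ \langle u,\bc\rangle_\Sigma=0\}$, such that
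\begin{equation}
\psi(s\Sigma\bc+t\Sigma u)=s\|\bc\|_\Sigma^2+t\ell\quad\text{for all }s\in\R,\ t\geq0,\ u\in\operatorname{supp}\nu.  \label{star}
\end{equation}
For each fixed $u$, this describes a linear estimation problem with efficiency bound $\|\bc\|_\Sigma^2+\ell^2$. The number
\[
\gamma\equiv\iint\langle u,v\rangle_\Sigma^2\,d\nu(u)\,d\nu(v)
\]
measures how concentrated the directions are. It equals $1$ for two opposite directions, and $1/m$ when $\nu$ is isotropic in an $m$-dimensional subspace. Put
\[
J(\gamma)\equiv\max\left\{1.0004,\ \tfrac16\log(1/\gamma)\right\}.
\]

\head{Theorem 1:} \textit{If $\psi$ has a star with $\gamma\leq1/2$, then}
\[
V(\psi)\geq\|\bc\|_\Sigma^2+J(\gamma)\ell^2>\|\bc\|_\Sigma^2+\ell^2.
\]

\bigskip
Nothing is assumed about $\psi$ away from the points in (\ref{star}). The logarithmic term comes from a routine chi-square argument and matters only for very small $\gamma$. The content of the theorem is that the inequality is strict up to $\gamma=1/2$, the value for three directions at equal angles in a plane.

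\subsection{Convex Maps}

Let $\hat\theta_{pl}\equiv f(g(\tilde\beta))$ be the plug-in estimator with no adjustment.

\head{Theorem 2:} \textit{Suppose that Assumption 1 holds, $g$ is convex, and $a_0>0$. Let $m=\dim D_0$.}

\noindent(i) \textit{If $m\leq1$ and Assumption 2 holds, then $\cV=a_0^2L^2$ whatever $\Sigma$ is, and $\hat\theta_{pl}$ attains this value.}

\noindent(ii) \textit{If $m\geq2$, there is a nonempty open set of positive definite matrices, depending only on $D_0$, such that $\cV>a_0^2L^2$ in every model whose $\Sigma$ lies in this set. For some $\Sigma$ in the set, $\cV\geq\frac12\{1+J(1/m)\}a_0^2L^2$.}
\bigskip

Part (ii) requires no symmetry of $D_0$. The star comes from the points at which $D_0$ touches its smallest enclosing ellipsoid, and these have $\gamma=1/m$ by the theorem of John (1948).

\head{Examples 3:} (a) For $\psi(r)=\|r\|$ and $\Sigma=I_d$, take $\bc=0$, $\ell=1$, and $\nu$ uniform on the sphere. The minimax risk for the length of a normal mean, which is one for $d=1$, exceeds one for every $d\geq2$.

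\noindent(b) Let $g(x)=\frac12\max\{x_1,x_2\}+\frac12\max\{x_3,x_4\}$, $\beta_0=0$, $\Sigma=I_4$ and $a_0>0$. Then $D_0$ is a square, and its vertices give a star with $\bc=\one/4$, $\ell=1/2$ and $\gamma=1/2$. The risk jumps, although it does not for either maximum alone.

\noindent(c) Part (ii) cannot be asserted for every $\Sigma$. For $g(x)=\max\{x_1,x_2,x_3\}$, $\beta_0=0$ and $\Sigma=\operatorname{diag}(1,\frac14,\frac14)$, there is no jump under Assumption 2. This is verified in the Appendix.

\subsection{Max-Min Maps}

In this subsection let
\begin{equation}
\Sigma=\sigma^2\{(1-\rho)I_d+\rho\one\one'\},\qquad 0\leq\rho<1,  \label{equi}
\end{equation}
so that $L^2=\sigma^2$ for every max-min map. In balanced designs with a common outcome variance, $\rho=0$ for separate group means, and $\rho=1/2$ for treatment effects measured against one control.

\head{Theorem 3:} \textit{Suppose that Assumption 1 and (\ref{equi}) hold, $a_0>0$, and $g$ is a max-min map of width $k$ at $\beta_0$.}

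\noindent(i) \textit{If $k\leq2$, then $V(\g)=\sigma^2$. If also Assumption 2 holds, then $\cV=a_0^2\sigma^2$, and $\hat\theta_{pl}$ attains this value.}

\noindent(ii) \textit{If $k\geq3$, then}
\[
\frac{\cV}{a_0^2\sigma^2}\geq\frac{V(\g)}{\sigma^2}\geq1+(1-\rho)\frac{k-1}{k}\left\{J\Big(\frac1{k-1}\Big)-1\right\}>1.
\]

\noindent(iii) \textit{In the normal model with $f(x)=x$, the risk $\cV$, as a function of the true value, is continuous at $\beta_0$ if and only if $k\leq2$.}
\bigskip

In particular, for $X\sim N(\mu,I_k)$,
\[
\inf_\delta\sup_{\mu\in\R^k}\E\left[\big(\delta(X)-\max_j\mu_j\big)^2\right]=1\quad\text{if and only if}\quad k\leq2.
\]
Thus the discontinuity that (\ref{song}) predicts at a triple tie for the maximum is real, and no estimator removes it. For the median of three and the maps in Examples 1(c), by contrast, the risk in the setting of part (iii) is constant.

\section{Local Robustification of the Minimax Risk}

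\subsection{The Cost of Robustification}

Fix positive numbers $\varepsilon_n\to0$ with $\sqrt n\varepsilon_n\to\infty$, and let $\mathcal P(\varepsilon_n)\equiv\{P\in\mathcal P:\|\beta(P)-\beta_0\|\leq\varepsilon_n\}$. Define
\[
\Vrob\equiv\inf_{\hat\theta}\ \sup_{M<\infty}\ \liminf_{n\to\infty}\ \sup_{P\in\mathcal P(\varepsilon_n)}\E_P\left[\tau_M\big(\sqrt n\{\hat\theta-f(g(\beta(P)))\}\big)\right].
\]
Clearly $\Vrob\geq\cV$. For large $n$, the neighborhoods in Section 4 of Song (2014b) lie between $\mathcal P(\varepsilon_n)$ and $\mathcal P(2\varepsilon_n)$, so the results below hold for them as well. The next condition follows from Assumption 3$'$(ii) there, and it implies Assumption 2.

\head{Assumption 2$'$:} For every sequence $P_n\in\mathcal P$ with $\beta(P_n)\to\beta_0$, $\sqrt n(\tilde\beta-\beta(P_n))$ converges in distribution to $N(0,\Sigma)$ under sampling from $P_n$.

\head{Theorem 4:} (i) \textit{Under Assumption 2$'$, $\Vrob=\cV$ in the cases of Theorems 2(i) and 3(i).}

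\noindent(ii) \textit{If Assumptions 1 and 2$'$ hold and $g$ is convex, then $\Vrob\leq16\sqrt d\,\cV$.}

\noindent(iii) \textit{Consider the normal model with $\Sigma=I_d$ and $f(x)=x$. For every sufficiently large $d$ and every sequence $\varepsilon_n$ as above, there are a convex $g$ satisfying Assumption 1 and a point $\beta_0$ at which}
\[
\cV\leq\sqrt{2d}+5\quad\text{\textit{and}}\quad\Vrob\geq\frac{d-3}{2304}.
\]

\subsection{Discussion}

Song (2014b) explains the invariance of (\ref{song}) under robustification by noting that the supremum over scores already covers all perturbations of order $n^{-1/2}$. Part (iii) shows that, for the minimax risk over all estimators, this reasoning does not extend to any wider neighborhood.

The cause is that, just outside the $n^{-1/2}$ range, a convex $g$ can resemble the support function of a subset of $D_0$. Passing to a subset can only reduce the mean of the support function at $Z$, which is the largest plug-in bias. It can nevertheless make estimation much harder. A known instance is that $\|\mu\|_1/\sqrt m$ is harder to estimate than $\|\mu\|$ for a normal mean $\mu\in\R^m$ with $m$ large (Cai and Low (2011)). The proof of (iii) uses a random polytope inside the ball, which avoids the logarithmic loss in that instance.

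\section{Conclusion}

Under squared error loss, this paper finds the exact threshold at which a kink can become harder than its regular neighbors. It is dimension two for convex maps, and width three for max-min maps with equal variances and a common nonnegative correlation. The paper also shows that the worst cost of local robustification over convex maps is of order $\sqrt d$.

Three questions remain. The constant $1.0004$ was chosen so that the proof can be checked by hand, and the exact size of the jump is not determined. For $\dim D_0\geq2$, the set of matrices $\Sigma$ that produce a jump is not described in full. Finally, the thresholds for other loss functions are not addressed.

\section{Appendix: Mathematical Proofs}

\noindent\textbf{Lemma A1:} \textit{If measurable maps $\delta_j$ satisfy $\limsup_j\E[(\delta_j(Z+r)-\psi(r))^2]\leq R$ for every $r$, then $V(\psi)\leq R$.}

\head{Proof:} Assume $R<\infty$. Taking $r=0$ shows that a subsequence converges weakly in $L_2(N(0,\Sigma))$ to some $\delta$. By Mazur's lemma, there are convex combinations of $\{\delta_j:j\geq i\}$ that converge to $\delta$ almost everywhere as $i\to\infty$. Convexity of the loss and Fatou's lemma bound the risk of $\delta$ by $R$ at every $r$. $\blacksquare$

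\head{Proof of Lemma 1:} Assume $a_0>0$. Take a sequence of estimators for which the quantity inside the infimum defining $\cV$ equals $R<\infty$. Choose $n_j\uparrow\infty$ such that the maximal risk with $n=n_j$ and $b=M=j$ is at most $R+1/j$. Along this sequence, $T_n\equiv\sqrt n\{\hat\theta-f(g(\beta_0))\}$ is tight under $P_{n,0}$.

Let $H_1$ be a countable dense subset of $H$. By local asymptotic normality (van der Vaart (1998), Lemma 25.14) and Prohorov's theorem, along a further subsequence,
\[
\Big(T_n,\big(dP_{n,h}/dP_{n,0}\big)_{h\in H_1}\Big)\overset{d}{\to}\Big(T,\big(e^{\zeta(h)-\|h\|^2/2}\big)_{h\in H_1}\Big)
\]
under $P_{n,0}$. Here $\zeta$ is a centered Gaussian process whose covariance is the inner product of $H$, so it extends to a linear isometry on $\bar H$.

Put $\tilde f(s)=f'_+s$ for $s\geq0$ and $\tilde f(s)=f'_-s$ for $s<0$, and let $\psi=\tilde f\circ\g$. Then $\sqrt n\{\theta_n(h)-f(g(\beta_0))\}\to\psi(\dot\beta(h))$, and each fixed $h$ lies in $H_{n_j,j}$ for large $j$. The portmanteau theorem, followed by $M\uparrow\infty$, gives
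\[
\E\left[(T-\psi(\dot\beta(h)))^2e^{\zeta(h)-\|h\|^2/2}\right]\leq R
\]
for $h\in H_1$. Fatou's lemma extends this to $\bar H$.

Let $X=(\zeta(\dot\beta_i^*))_{i\leq d}\sim N(0,\Sigma)$ and $\delta(X)=\E[T|X]$. For $h=\sum_i(\Sigma^{-1}r)_i\dot\beta_i^*$ we have $\dot\beta(h)=r$, and the exponential is the likelihood ratio of $N(r,\Sigma)$ to $N(0,\Sigma)$ at $X$. By Jensen's inequality, $\E[(\delta(Z+r)-\psi(r))^2]\leq R$ for all $r$.

If $a_0=|f'_+|$, let $\delta_j(x)=\delta(x+j\one)/f'_+-j$. Its risk for $\g(r)$ is at most $R/a_0^2$ whenever $\g(r)\geq-j$. If $a_0=|f'_-|$, use $f'_-$ and $-j$ instead. Lemma A1 gives $V(\g)\leq R/a_0^2$.

For the second claim, suppose first that $g$ is convex, and take $p\in D_0$ with $\|p\|_\Sigma=L$. Then $\g(t\Sigma p/L)=Lt$ for $t\geq0$. If $g$ is a max-min map, then $\g$ equals a single coordinate near any point with distinct entries. By homogeneity it does so on arbitrarily large balls, and we let $p$ be the corresponding $e_j$. In both cases $\g$ has slope $L$ in $t$ on arbitrarily long segments of the form $r_0+t\Sigma p/L$. On such a segment there is a sufficient statistic with law $N(t,1)$. The minimax risk for a normal mean in an interval tends to one as the interval grows, so $V(\g)\geq L^2$. $\blacksquare$
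\bigskip

In the next two lemmas, fix
\[
a=4/3,\qquad v=3/5,\qquad\kappa=1/50,\qquad q(x)\equiv\varphi_v(x-a).
\]
A Gaussian integral gives
\begin{equation}
\int\frac{q^2}{\varphi}=\frac{e^{a^2/(2-v)}}{\sqrt{v(2-v)}}=\frac{5e^{80/63}}{\sqrt{21}}<3.8847.  \label{chi}
\end{equation}

\head{Lemma A2:} \textit{Suppose that $\delta:\R\to\R$ satisfies $\int(\delta(x)-t)^2\varphi(x-t)dx\leq R<\infty$ for all $t\geq0$. Then}
\[
2\int\delta q\geq2.5143-50(R-1).
\]

\head{Proof:} The integral converges absolutely by (\ref{chi}) and the case $t=0$. Write $\delta(x)=x+\eta(x)$ and
\[
W(x)\equiv\int_a^\infty e^{-\kappa(t-a)}\varphi(x-t)\,dt.
\]
Then $\int W=1/\kappa$ and $W'(x)=-\kappa W(x)+\varphi(x-a)$. Integrate the hypothesis against $e^{-\kappa(t-a)}$ over $t\geq a$. This shows that $\int W\eta^2<\infty$. Expanding the square and using $(x-t)\varphi(x-t)=-\varphi'(x-t)$, we get
\[
\frac{R-1}{\kappa}\geq\int(W\eta^2-2W'\eta)\geq-\int\frac{(W'-q)^2}{W}-2\int q\eta.
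\]
The second step is the pointwise bound $W\eta^2-2(W'-q)\eta\geq-(W'-q)^2/W$.

Let $\Delta=\varphi-\varphi_v$, so that $W'(x)-q(x)=-\kappa W(x)+\Delta(x-a)$. Since $\int\Delta=0$,
\[
\int\frac{(W'-q)^2}{W}=\kappa+I,\qquad I\equiv\int\frac{\Delta(y)^2}{W(a+y)}\,dy.
\]
As $\int xq(x)dx=a$, we obtain
\begin{equation}
2\int\delta q\geq2a-\kappa-I-(R-1)/\kappa.  \label{ray}
\end{equation}

It remains to bound $I$. The mean of an $N(y,1)$ variable conditioned to be positive is $y+\varphi(y)/\Phi(y)$. It is increasing in $y$, and for $y\geq0$ it is at most $y+\sqrt{2/\pi}$. Hence it is at most $y^2+1.05$ for all $y$. By Jensen's inequality,
\[
W(a+y)=\int_0^\infty e^{-\kappa s}\varphi(s-y)\,ds\geq\Phi(y)e^{-\kappa(y^2+1.05)}.
\]
We also use the inequality $4\Phi(y)\Phi(-y)\geq e^{-2y^2/\pi}$ of P\'olya (1949). It says that a centered square has no more standard Gaussian measure than the centered disc of the same area. Since $\Delta$ is even and $\kappa+2/\pi<0.66$,
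\[
I\leq e^{0.021}\int\frac{\Delta(y)^2e^{\kappa y^2}}{2\Phi(y)\Phi(-y)}\,dy\leq2e^{0.021}\int\Delta(y)^2e^{0.66y^2}dy.
\]
For $s,t\in\{1,v\}$, we have $\int\varphi_s\varphi_te^{0.66y^2}dy=\{2\pi(s+t-1.32st)\}^{-1/2}$. Therefore
\[
I\leq e^{0.021}\sqrt{\frac2\pi}\left(\frac1{\sqrt{0.68}}-\frac2{\sqrt{0.808}}+\frac1{\sqrt{0.7248}}\right).
\]
The three factors are less than $1.0213$, $0.7979$ and $0.16232$, so $I<0.1323$. Finally, $8/3-0.02-0.1323>2.5143$, and the claim follows from (\ref{ray}). $\blacksquare$

\head{Lemma A3:} \textit{Let $\xi$ be a standard normal vector in a Euclidean space. Let $\nu$ be a probability measure with mean zero on the unit sphere, with $\gamma=\iint(u_1'u_2)^2d\nu(u_1)d\nu(u_2)\leq1/2$. If $\E[(\delta(\xi+tu)-t)^2]\leq R$ for all $t\geq0$ and $u\in\operatorname{supp}\nu$, then $R\geq J(\gamma)$.}

\head{Proof:} Assume $R<\infty$. Let $Q\in L_2(\varphi)$ have coefficients $b_j$ in the orthonormal Hermite basis, and put $\bar Q=\int Q(u'\xi)d\nu(u)$. For unit vectors,
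\[
\E[Q(u_1'\xi)Q(u_2'\xi)]=\sum_{j\geq0}b_j^2(u_1'u_2)^j.
\]
The term $j=1$ integrates to zero because $\nu$ has mean zero. For $j\geq2$ we have $(u_1'u_2)^j\leq(u_1'u_2)^2$. Since $\E[\delta(\xi)^2]\leq R$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E[\delta(\xi)\bar Q]\leq\sqrt R\,\Big(b_0^2+\gamma\sum_{j\geq2}b_j^2\Big)^{1/2}.  \label{herm}
\end{equation}

First take $Q=q/\varphi$. Then $b_0=1$ and $b_1=a$. By (\ref{chi}), the right side of (\ref{herm}) is at most
\[
\sqrt R\,\left\{1+\tfrac12\left(3.8847-1-\tfrac{16}9\right)\right\}^{1/2}\leq1.2464\sqrt R.
\]
For $u\in\operatorname{supp}\nu$, put $\delta_u(x)=\E[\delta(xu+\xi-(u'\xi)u)]$. By Jensen's inequality, $\delta_u$ satisfies the hypothesis of Lemma A2. Also, $\E[\delta(\xi)Q(u'\xi)]=\int\delta_uq$. Averaging Lemma A2 over $u$ yields
\[
2.4928\sqrt R+50(R-1)\geq2.5143.
\]
The left side is increasing in $R$, and it is less than $2.5134$ at $R=1.0004$. Hence $R>1.0004$.

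Next take $Q(x)=e^{tx-t^2/2}$ with $t=\sqrt{\log(1/\gamma)}$. Then $b_0=1$ and $\sum_jb_j^2=1/\gamma$, while $\E[\delta(\xi)\bar Q]=\int\E[\delta(\xi+tu)]d\nu(u)\geq t-\sqrt R$. By (\ref{herm}), $t\leq(1+\sqrt2)\sqrt R$, and so $R\geq t^2/6$. $\blacksquare$

\head{Proof of Theorem 1:} Multiply the observation and $r$ by $\Sigma^{-1/2}$, and multiply $\bc$ and $u$ by $\Sigma^{1/2}$. This reduces the claim to $\Sigma=I_d$. Let $\delta$ have maximal risk $R<\infty$. If $\bc=0$, apply Lemma A3 to $\delta/\ell$.

Otherwise, consider the points $r=s\bc/\|\bc\|+tu$, at which $\psi(r)=\|\bc\|s+t\ell$. The observation splits into a coordinate $T\sim N(s,1)$ along $\bc$ and an independent part $Y=\xi+tu$ orthogonal to $\bc$. Give $s$ the prior $N(0,j)$, and put $\lambda=j/(j+1)$. Given $(T,Y)$, the law of $s$ is $N(\lambda T,\lambda)$. The marginal law of $T$ is $N(0,j+1)$, whatever $t$ and $u$ are. Let $\delta_1(y)=\E[\delta(T,y)]/\ell$ under this law. Then
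\[
R\geq\lambda\|\bc\|^2+\E\left[(\delta(T,Y)-\|\bc\|\lambda T-t\ell)^2\right]\geq\lambda\|\bc\|^2+\ell^2\E\left[(\delta_1(\xi+tu)-t)^2\right]
\]
for all $t\geq0$ and $u\in\operatorname{supp}\nu$. Lemma A3 gives $R\geq\lambda\|\bc\|^2+J(\gamma)\ell^2$. Now let $j\to\infty$. $\blacksquare$
\bigskip

For the upper bounds, let $\mathcal G$ be the set of all locally uniform limits of maps $z\mapsto t_j^{-1}\{g(x_j+t_jz)-g(x_j)\}$ with $x_j\to\beta_0$ and $t_j\downarrow0$. Put $U\equiv\sup_{\phi\in\mathcal G}\E[\phi(Z)^2]$.

\head{Lemma A4:} \textit{Suppose that Assumption 1 holds. Under Assumption 2, the local asymptotic maximal risk of $\hat\theta_{pl}$ is at most $a_0^2U$. Under Assumption 2$'$, so is its robustified risk.}

\head{Proof:} Fix $b$ and $M$. Choose a subsequence, and probabilities in the relevant neighborhoods, along which the upper limit of the maximal risk is attained. Their parameter values $x_n$ tend to $\beta_0$, and $Z_n=\sqrt n(\tilde\beta-x_n)$ converges in distribution to $Z$.

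The maps $\phi_n(z)=\sqrt n\{g(x_n+z/\sqrt n)-g(x_n)\}$ vanish at zero and share a Lipschitz constant. Along a further subsequence they converge locally uniformly to some $\phi\in\mathcal G$, and then $\phi_n(Z_n)$ converges in distribution to $\phi(Z)$. For any $a_1>a_0$, the map $f$ is $a_1$-Lipschitz near $g(\beta_0)$. The upper limit of the truncated risk is thus at most $\E[\tau_M(a_1\phi(Z))]\leq a_1^2U$. Let $a_1\downarrow a_0$. $\blacksquare$

\head{Proof of Theorem 2:} For convex $g$, any subgradient $p_j$ at $x_j+t_jz_1$ satisfies
\[
g(x_j+t_jz_1)-g(x_j+t_jz_2)\leq t_jp_j'(z_1-z_2).
\]
The $p_j$ are bounded, and their cluster points lie in $D_0$. Hence every $\phi\in\mathcal G$ satisfies
\begin{equation}
\phi(0)=0,\qquad\phi(z_1)-\phi(z_2)\leq\g(z_1-z_2).  \label{sub}
\end{equation}

(i) The set $D_0$ lies on a line $\{\bc+\lambda u:\lambda\in\R\}$, where we may take $\|u\|_\Sigma=1$ and $\langle\bc,u\rangle_\Sigma=0$. Let $\ell$ be the largest value of $|\lambda|$ on $D_0$. Then $L^2=\|\bc\|_\Sigma^2+\ell^2$ and $\g(z)\leq\bc'z+\ell|u'z|$. By (\ref{sub}), $\phi(z)-\bc'z$ depends on $z$ only through $u'z$, and it is at most $\ell|u'z|$ in absolute value. Since $\bc'Z$ and $u'Z$ are independent, $\E[\phi(Z)^2]\leq L^2$. Thus $U\leq L^2$, and Lemmas 1 and A4 give the claim.

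(ii) Let $E$ be the $m$-dimensional subspace parallel to the affine hull of $D_0$. The ellipsoid of least volume in that hull containing $D_0$ has a center $\bc$. After translation by $-\bc$, it is the unit ball of an inner product $\langle\cdot,\cdot\rangle_E$ on $E$. The theorem of John (1948) states that there are finitely many unit vectors $u_i$ for this inner product, with $\bc+u_i\in D_0$, and weights $w_i>0$, such that
\[
\sum_iw_iu_i=0\quad\text{and}\quad\sum_iw_i\langle u_i,x\rangle_E^2=\langle x,x\rangle_E\ \text{ for all }x\in E.
\]
Taking the trace gives $\sum_iw_i=m$. Let $\nu$ put mass $w_i/m$ on $u_i$.

Since $\bc'\one=1$ and $x'\one=0$ on $E$, we have $\bc\notin E$. We can therefore extend $\langle\cdot,\cdot\rangle_E$ to an inner product $\langle\cdot,\cdot\rangle_\Sigma$ on $\R^d$ in which $\bc$ is a unit vector orthogonal to $E$. For $p\in D_0$,
\[
p'(s\Sigma\bc+t\Sigma u_i)=s+t\langle p-\bc,u_i\rangle_E.
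\]
For $t\geq0$, the maximum over $p$ is $s+t$, attained at $\bc+u_i$. So $\g$ has the star $(\bc,1,\nu)$ with $\gamma=1/m$, and $L^2=2$. By Theorem 1, $V(\g)\geq1+J(1/m)>L^2$.

As a function of $\Sigma$, the value $V(\g)$ is finite. It is nondecreasing in the positive semidefinite order, because one can add independent noise to the observation. It is homogeneous of degree one, because $\g$ is. Hence it is continuous on the positive definite matrices. So is $L^2$, and the set $\{\Sigma:V(\g)>L^2\}$ is open. Lemma 1 completes the proof. $\blacksquare$
\bigskip

For $F:\{0,1\}^d\to\{0,1\}$ and $\mathbf p\in[0,1]^d$, let $F[\mathbf p]$ be the mean of $F$ at independent Bernoulli inputs with means $p_j$. A \textit{restriction} of $F$ is obtained by fixing some of its inputs, possibly none.

\head{Lemma A5:} \textit{Let $G$ be a max-min map, and let $F$ be the function it induces on $\{0,1\}^d$. Let $\xi$ have independent $N(0,\sigma_j^2)$ entries. For $s>0$, put $p_j=\Phi(-s/\sigma_j)$. Then for every $r$,}
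\[
P\{|G(\xi+r)-G(r)|>s\}\leq\max_{F_1}\left\{F_1[\mathbf p]+1-F_1[\one-\mathbf p]\right\},
\]
\textit{where $F_1$ runs over the nonconstant restrictions of $F$.}

\head{Proof:} By translation equivariance, assume $G(r)=0$. The probability equals $F[\mathbf a]+1-F[\one-\mathbf b]$, where
\[
a_j=\Phi((r_j-s)/\sigma_j),\qquad b_j=\Phi((-r_j-s)/\sigma_j).
\]
Define $\lambda_j\in[0,1)$ by $1-\lambda_j=\Phi((s-|r_j|)/\sigma_j)/\Phi(s/\sigma_j)$. If $r_j\geq0$, then
\[
a_j=\lambda_j+(1-\lambda_j)p_j\quad\text{and}\quad b_j\leq(1-\lambda_j)p_j,
\]
where the inequality follows from the concavity of $\log\Phi$. If $r_j\leq0$, the same holds with $a_j$ and $b_j$ exchanged.

Form a random restriction $F_1$ as follows. Independently for each $j$, fix input $j$ with probability $\lambda_j$, at one if $r_j>0$ and at zero if $r_j<0$. Note that $\lambda_j=0$ if $r_j=0$. Since $F$ is monotone, the last display gives
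\[
F[\mathbf a]\leq\E F_1[\mathbf p]\quad\text{and}\quad F[\one-\mathbf b]\geq\E F_1[\one-\mathbf p].
\]
Because $G(r)=0$, the function $F$ is zero at the indicator of $\{j:r_j>0\}$ and one at the indicator of $\{j:r_j\geq0\}$. Hence $F_1$ is never constant. $\blacksquare$

\head{Lemma A6:} \textit{Let $F$ be a nonconstant Boolean function that is both a maximum of minima of at most two inputs and a minimum of maxima of at most two inputs. Then $F[p\one]+1-F[(1-p)\one]\leq2p$ for $0\leq p\leq1/2$.}

\head{Proof:} We first bound the degree of $F$, by the usual argument that bounds decision tree depth by certificate sizes (Buhrman and de Wolf (2002)). Write $F$ as in (\ref{mm}), with all sets of size at most two, and pick one set $S$. It meets every $T$. So after fixing the inputs in $S$, the function is either constant or a minimum of single inputs. By the first representation, there are at most two such inputs. Thus $F$ is a polynomial of degree at most four.

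It follows that $\Psi(p)\equiv F[p\one]+1-F[(1-p)\one]-2p$ has degree at most three, since the quartic terms cancel. It vanishes at $0$, $1/2$ and $1$. Therefore
\[
\Psi(p)=\Psi'(0)\,p(1-p)(1-2p),\qquad\Psi'(0)=n_1+n_0-2,
\]
where $n_1=\#\{j:F(e_j)=1\}$ and $n_0=\#\{j:F(\one-e_j)=0\}$. An index counted by $n_1$ lies in every $T$, so $n_1\leq2$. Likewise $n_0\leq2$. If $F(e_j)=1$ and $F(\one-e_i)=0$, monotonicity forces $i=j$. So if both counts are positive, both equal one. In all cases $\Psi'(0)\leq0$. $\blacksquare$

\head{Proof of Theorem 3:} (i) The hypothesis of Lemma A6 passes to nonconstant restrictions. For $\xi\sim N(0,I_d)$, Lemmas A5 and A6 therefore give
\[
P\{|\g(\xi+r)-\g(r)|>s\}\leq2\Phi(-s)\quad\text{for all }r\text{ and }s>0.
\]
Hence $\E[(\g(\xi+r)-\g(r))^2]\leq1$. Write $Z=\sigma\sqrt{1-\rho}\,\xi+\sigma\sqrt\rho\,\xi_0\one$, with $\xi_0$ an independent standard normal variable. By equivariance,
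\[
\sup_r\E\left[(\g(Z+r)-\g(r))^2\right]\leq\sigma^2(1-\rho)+\sigma^2\rho=\sigma^2.
\]
Every $\phi\in\mathcal G$ is a limit of maps $\g(\cdot+r_j)-\g(r_j)$, so $U\leq\sigma^2$ by Fatou's lemma. Lemmas 1 and A4 give both claims.

(ii) Replacing $\g(z)$ by $-\g(-z)$ exchanges $\mathcal S_0$ and $\mathcal T_0$ and does not change $V(\g)$. So we may assume that some $T\in\mathcal T_0$ has $k$ elements. Put $\psi(r)=\max_{i\in T}r_i$, and let $z$ be the indicator of the complement of $T$. Every other member of $\mathcal T_0$ has an element outside $T$. Hence, for each $r$, $\g(r+jz)=\psi(r)$ for all large $j$. Lemma A1, applied to the shifts $\delta(\cdot+jz)$ of any estimator $\delta$ of $\g$, gives $V(\g)\geq V(\psi)$.

Let $\bc=k^{-1}\sum_{i\in T}e_i$ and $\ell^2=\sigma^2(1-\rho)(k-1)/k$, and let $\nu$ be uniform on the vectors $u_i=(e_i-\bc)/\ell$, $i\in T$. The entries of $\Sigma\bc$ in $T$ all equal $\|\bc\|_\Sigma^2=\sigma^2-\ell^2$. Also, $\Sigma u_i=\sigma^2(1-\rho)u_i$, whose largest entry in $T$ is $\ell$. So $(\bc,\ell,\nu)$ is a star for $\psi$. Since $\langle u_i,u_j\rangle_\Sigma=-1/(k-1)$ for $i\neq j$, we have $\gamma=1/(k-1)\leq1/2$. Apply Theorem 1 and Lemma 1.

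(iii) Points with distinct entries are dense and have width one, so $\cV=\sigma^2$ there. By (ii), $\cV$ is discontinuous at $\beta_0$ if $k\geq3$. The Boolean function of the directional derivative at a point near $\beta_0$ is a restriction of the one at $\beta_0$, so its width is at most $k$. If $k\leq2$, part (i) gives $\cV=\sigma^2$ on a neighborhood of $\beta_0$. $\blacksquare$

\head{Proof for Examples 3(c):} Here $L^2=1$. In Lemma A5 we have $p_1=\Phi(-s)$ and $p_2=p_3=\Phi(-2s)$, and each $F_1$ is the maximum of some of the inputs. For one input $i$ the bound is $2p_i$, and for two inputs $i,j$ it is $p_i+p_j$. For all three it is
\[
p_1+2p_2(1-p_1)-p_2^2(1-2p_1).
\]
By the concavity of $\log\Phi$, $\Phi(-2s)\Phi(s)\leq\Phi(-s)\Phi(0)$, that is, $2p_2(1-p_1)\leq p_1$. So the bound is always at most $2\Phi(-s)$. As in the proof of Theorem 3(i), $U\leq1$, and Lemma A4 applies. $\blacksquare$

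\head{Proof of Theorem 4:} (i) In both cases we showed that $U\leq L^2$. Lemma A4 gives $\Vrob\leq a_0^2L^2=\cV$.

(ii) Let $w=\E\g(Z)\geq0$. By (\ref{sub}), $-\g(-z)\leq\phi(z)\leq\g(z)$ for $\phi\in\mathcal G$. With the Gaussian Poincar\'e inequality, this gives $U\leq2\E[\g(Z)^2]\leq2(w^2+L^2)$.

We bound $w$ by the usual chi-square argument of signal detection (Ingster and Suslina (2003)). Let $\delta$ have maximal risk $R$ for $\g$, and draw $r\sim N(0,s^2\Sigma)$ with $s=(2d)^{-1/4}$. Then $\E\delta(Z+r)\geq sw-\sqrt R$. The likelihood ratio of $N(0,(1+s^2)\Sigma)$ to $N(0,\Sigma)$ has second moment $(1-s^4)^{-d/2}\leq\sqrt2$. Since $\E[\delta(Z)^2]\leq R$, it follows that $\E\delta(Z+r)\leq2^{1/4}\sqrt R$. Thus
\[
w^2\leq(1+2^{1/4})^2\sqrt{2d}\,R\leq7\sqrt d\,R.
\]
As $L^2\leq V(\g)$, we get $U\leq16\sqrt d\,V(\g)$. Lemmas 1 and A4 give the claim.

(iii) Let $m=d-3$ and $K=\lceil e^{m/10}\rceil$. Draw $\omega_1,\dots,\omega_{2K}$ independently and uniformly from $\{-1,1\}^m$. By Hoeffding's inequality,
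\begin{equation}
\omega_i'\omega_j\leq2m/3\quad\text{for all }i\leq K<j,  \label{sep}
\end{equation}
except with probability at most $K^2e^{-2m/9}$, which tends to zero.

The next step is the soft covering argument that goes back to Wyner (1975). Let $\mathsf p_i$ be the density of $N(\omega_i/4,I_m)$, and let $\bar{\mathsf p}=\E\mathsf p_1$. In each coordinate, the ratio $\mathsf p_1/\bar{\mathsf p}$ has a factor $1\pm\tanh(x/4)$. Under $\bar{\mathsf p}$, the mean of $\tanh^2(x/4)$ is at most that of $x^2/16$, which is $17/256<1/10$. Hence
\[
\E\int\frac{(K^{-1}\sum_{i\leq K}\mathsf p_i-\bar{\mathsf p})^2}{\bar{\mathsf p}}\leq\frac1K\E\int\frac{\mathsf p_1^2}{\bar{\mathsf p}}\leq\frac{(1+17/256)^m}{K}\to0,
\]
and the same holds for the indices $i>K$. For large $m$ we can therefore fix the $\omega_i$ so that (\ref{sep}) holds and the two mixtures are within total variation distance $1/2$.

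Put $\psi(y)=\max_{i\leq K}\omega_i'y/\sqrt m$. Then $|\psi(y)|\leq\|y\|$, and
\begin{equation}
\psi(\omega_i/4)=\sqrt m/4\ \text{ for }i\leq K,\qquad\psi(\omega_i/4)\leq\sqrt m/6\ \text{ for }i>K.  \label{gap}
\end{equation}
Let $(s,t,y)\in\R\times\R\times\R^m$ be the coordinates of $x$ along an orthonormal basis of the orthogonal complement of $\one$. With $\lambda_n=(\sqrt n\varepsilon_n)^{-1/2}\to0$, define
\[
\Lambda(s,t)\equiv\sup_{n\geq1}\lambda_n(s-\varepsilon_nt/4)_+,\qquad g(x)\equiv\bar x+\max\{\|y\|,\ \psi(y)+\Lambda(s,t)\}.
\]
This $g$ is finite, convex, positively homogeneous and translation equivariant, so it satisfies Assumption 1. Let $\beta_0$ be the point with $\bar x=0$ and $(s,t,y)=(0,1,0)$.

For $t\geq1/2$, we have $\Lambda(s,t)\leq|s|\sup\{\lambda_n:\varepsilon_n<8|s|\}=o(|s|)$ as $s\to0$. Hence $g(x)=\bar x+\|y\|+o(n^{-1/2})$ uniformly on $\|x-\beta_0\|\leq b/\sqrt n$. The estimator in (\ref{norm}) gives $\cV\leq\sqrt{2m}+5$.

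Now consider the $2K$ points with $\bar x=0$ and $(s,t,y)=(\varepsilon_n/2,1,\omega_i/(4\sqrt n))$. For large $n$ they lie within $\varepsilon_n$ of $\beta_0$. Moreover,
\[
\sqrt n\,\Lambda(\varepsilon_n/2,1)\geq\sqrt n\lambda_n\varepsilon_n/4\to\infty.
\]
So for large $n$, the value of $g$ at the $i$-th point is $\Lambda(\varepsilon_n/2,1)+\psi(\omega_i/4)/\sqrt n$. For these points, the experiment has a sufficient statistic with law $N(\omega_i/4,I_m)$. Any test between $i\leq K$ and $i>K$ thus errs with probability at least $1/4$ at some $i$. By (\ref{gap}), every estimator then satisfies $\sqrt n|\hat\theta-g(\beta)|\geq\sqrt m/24$ with probability at least $1/4$ at one of these points. Taking $M\geq m/576$ gives $\Vrob\geq m/2304$. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{Bl} Blumenthal, S. (1976). Sequential estimation of the largest normal mean when the variance is known. \textit{Annals of Statistics} 4, 1077--1087.
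\bibitem{BC} Blumenthal, S. and A. Cohen (1968). Estimation of the larger translation parameter. \textit{Annals of Mathematical Statistics} 39, 502--516.
\bibitem{Br} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Annals of Mathematical Statistics} 42, 855--903.
\bibitem{BL} Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Annals of Statistics} 24, 2524--2535.
\bibitem{BW} Buhrman, H. and R. de Wolf (2002). Complexity measures and decision tree complexity: a survey. \textit{Theoretical Computer Science} 288, 21--43.
\bibitem{CL} Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Annals of Statistics} 39, 1012--1041.
\bibitem{CCT} Collier, O., L. Comminges and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \textit{Annals of Statistics} 45, 923--958.
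\bibitem{Fa} Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, UC San Diego.
\bibitem{Ha} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \textit{Proceedings of the Sixth Berkeley Symposium} 1, 175--194.
\bibitem{HP} Hirano, K. and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. \textit{Econometrica} 80, 1769--1790.
\bibitem{HL} Hodges, J. L. and E. L. Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \textit{Proceedings of the Second Berkeley Symposium}, 13--22.
\bibitem{IS} Ingster, Yu. I. and I. A. Suslina (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{Jo} John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \textit{Studies and Essays Presented to R. Courant}, 187--204. Interscience.
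\bibitem{LC} Le Cam, L. (1972). Limits of experiments. \textit{Proceedings of the Sixth Berkeley Symposium} 1, 245--261.
\bibitem{LNS} Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} 113, 221--253.
\bibitem{Po} P\'olya, G. (1949). Remarks on computing the probability integral in one and two dimensions. \textit{Proceedings of the First Berkeley Symposium}, 63--78.
\bibitem{Pon} Ponomarev, K. (2022). Efficient estimation of directionally differentiable functionals. Working paper.
\bibitem{Ro} Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.
\bibitem{Sa} Song, K. (2014a). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. \textit{Journal of Multivariate Analysis} 125, 136--158.
\bibitem{Sb} Song, K. (2014b). Minimax estimation of nonregular parameters and discontinuity in minimax risk. arXiv:1403.2434.
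\bibitem{TK} Takatsu, K. and A. K. Kuchibhotla (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.
\bibitem{vdV} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\bibitem{Wy} Wyner, A. D. (1975). The common information of two dependent random variables. \textit{IEEE Transactions on Information Theory} 21, 163--179.
\end{thebibliography}

\end{document}
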